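\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assume}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\ortho}{\operatorname{ortho}}
\newcommand{\dF}{\operatorname{dist}_{F}}
\newcommand{\dG}{\operatorname{dist}_{geo}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}

\title{A Short Convergence Proof of a Newton Method\\
for Electronic Structure Calculations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof that the inexact Newton
method of Dai, Zhang and Zhou for the Kohn--Sham energy converges, and does so
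quadratically. We expand the gradient, regarded as an ordinary matrix, to first
order along the search curve. This one expansion yields the decrease of the
energy, the eventual acceptance of the initial step size, and the rate. The
argument uses no chart, parallel transport, third derivative or external
convergence theorem. It also shows that the original third order assumption on
the retraction can be dropped.
\end{abstract}

\section{Introduction}
Ground states of molecules and materials are commonly computed from the
Kohn--Sham model. After discretization, one has to minimize an energy over
matrices with orthonormal columns. The energy depends only on the span of the
columns, so the problem is posed on a Grassmann manifold.

For this problem, Dai, Zhang and Zhou \cite{DZZ20} propose a method that combines
an inexact Newton direction, a Hessian based initial step size, Armijo
backtracking and a general retraction. Their main results are its convergence
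from a prescribed neighborhood of a minimizer and its quadratic rate
\cite[Theorems 3.7 and 3.11]{DZZ20}. The convergence is deduced from theorems in
\cite{DLZZ,DZZ19}. The rate rests on two covariant Taylor formulas, which involve
parallel transport and the third derivative of the energy. It also needs the
energy along the retraction to match the energy along the geodesic up to a third
order error, which is checked for each family of retractions in an appendix.

For Newton's method on a manifold with exact directions and unit steps, several
proofs of the quadratic rate are known \cite{AMS,Bo,HHT,Ma,Sm}. The shortest one
we know is due to Sprecher \cite{Sp}, who also avoids charts and parallel
transport. These proofs work in a sufficiently small neighborhood and involve no
line search. To reach the theorems of \cite{DZZ20} from them, one still has to
show that the line search brings the iterates into that neighborhood, that the
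backtracking then stops, and that the inexactness is harmless. Results of this
kind for related methods are found in \cite{BFF,RW,ZBJ}. The closest is that of
Zhao, Bai and Jin \cite{ZBJ}, who treat a nonlinear eigenvalue problem with one
particular retraction.

In this paper, we obtain all these facts together. Let $g$ and $H$ be the
Grassmann gradient and Hessian at the current point, $S$ the trial step, and
$X(s)$, $0\le s\le1$, the search curve. The product rule gives the matrix
expansion
\begin{equation}\label{idea}
\nabla_GE(X(s))=g+sHS+O(s\|S\|^2).
\end{equation}
At $s=1$, this is the quadratic rate. When paired with $\dot X(s)$ and
integrated, it gives one inequality for the energy, which both bounds the
backtracking and shows that it stops. The retraction is never compared with a
geodesic, so the third order assumption and its verification are not needed.

The ingredients have well-known sources. Measuring an inexact Newton step by its
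residual goes back to \cite{DES}, and our scheme is modeled on the Euclidean
analysis of the damped Newton method in \cite[Section 9.5.3]{BV}. Retractions are
estimated in the ambient space in \cite{BAC,DLZZ,Sp}. That the second order
behavior of a retraction is irrelevant at a critical point is explained in
\cite[Section 5.5]{AMS}. From \cite{DZZ20} we keep the level set argument, the
elementary bound on the initial step size, and the comparison of gradient and
distance, and we prove each of them below. Our contribution is the reduction of
the remaining analysis to \eqref{idea}.

Section \ref{sec-pre} sets up the model and proves two elementary lemmas.
Section \ref{sec-alg} recalls the algorithm and proves its convergence and rate.
Section \ref{sec-cln} compares the statements with the original ones, and
Appendix \ref{app} checks that our assumptions cover those of \cite{DZZ20}.

\section{Preliminaries}\label{sec-pre}
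\subsection{Discretized Kohn--Sham model}
Let $\langle Y,Z\rangle=\operatorname{tr}(Y^TZ)$, and let $\|\cdot\|$ denote the
Frobenius norm and the operator norm it induces. We write $\mathcal O^N$ for the
orthogonal group and
\[
\M=\{U\in\mathbb R^{N_g\times N}:U^TU=I_N\},\quad
[U]=\{UP:P\in\mathcal O^N\},\quad
\T_U=\{D:U^TD=0\}.
\]
The classes $[U]$ form the Grassmann manifold, and $\T_U$ represents its tangent
space. The energy to be minimized over $\M$ is
\[
E(U)=\tfrac12\operatorname{tr}(U^TLU)+\operatorname{tr}(U^TV_{ext}U)
+\tfrac12\rho^TL^\dagger\rho+\rho^T\varepsilon_{xc}(\rho),
\qquad \rho=\operatorname{diag}(UU^T),
\]
whose terms are the kinetic, external, Hartree and exchange-correlation
energies. We do not use this formula. Below, $E$ is any twice differentiable
function near $\M$ with $E(UP)=E(U)$ for all $P\in\mathcal O^N$.

With $\Pi_U=I-UU^T$, the Grassmann gradient and Hessian are \cite{EAS}
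\begin{align*}
\nabla_GE(U)&=\Pi_U\nabla E(U),\\
\nabla_G^2E(U)[D]&=\Pi_U\nabla^2E(U)[D]-DU^T\nabla E(U),\qquad D\in\T_U .
\end{align*}
We abbreviate the first and extend the second to all
$Z\in\mathbb R^{N_g\times N}$ by setting
\[
G(U)=\nabla_GE(U),\qquad H(U)[Z]=\nabla_G^2E(U)[\Pi_UZ].
\]
Note that $U^TG(U)=0$, and that the invariance of $E$ gives $G(UP)=G(U)P$.

\subsection{Manifold related}
For $U,V\in\M$, let $\cos\theta_i$, $\theta_i\in[0,\pi/2]$, be the singular
values of $V^TU$, and let $\Theta=\operatorname{Diag}(\theta_1,\dots,\theta_N)$.
The two usual distances are
\[
\dF([U],[V])=\min_{P\in\mathcal O^N}\|U-VP\|=\|2\sin(\Theta/2)\|,
\qquad \dG([U],[V])=\|\Theta\| .
\]
Thus $\dF\le\dG\le\frac\pi2\dF$. We fix a local minimizer $[U^*]$, so that
$G(U^*)=0$, and write $B([U^*],\delta)$ for the closed $\dF$-ball of radius
$\delta$. The next two assumptions are Assumptions 2.5 and 2.6 of \cite{DZZ20}.

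\begin{assume}\label{a-lip}
$\nabla E$ is Lipschitz continuous on $\M$ with constant $L_0$.
\end{assume}

Let $C_0$ bound $\|\nabla E\|$ on $\M$. Then $\|G\|\le C_0$ on $\M$. Since
$\|\Pi_U-\Pi_V\|\le2\|U-V\|$, the map $G$ is Lipschitz on $\M$ with constant
$L_1=L_0+2C_0$.

\begin{assume}\label{a-hess}
There are $\delta_1,\nu_1>0$ such that
$\langle H(U)[D],D\rangle\ge\nu_1\|D\|^2$ for all
$[U]\in\B_1:=B([U^*],\delta_1)$ and $D\in\T_U$.
\end{assume}

In \cite{DZZ20}, the energy is taken either to be smooth or to have a Grassmann
Hessian that is Lipschitz under parallel transport. Each of these implies the
following (see Appendix \ref{app}).

\begin{assume}\label{a-smooth}
The map $U\mapsto H(U)$ is Lipschitz on $\{U\in\M:[U]\in\B_1\}$.
\end{assume}

We let $C$ be a bound for $\|H(U)\|$ on this compact set. The first lemma is all
the calculus we need.

\begin{lemma}\label{chain}
Along any differentiable curve $X=X(s)$ in $\M$,
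\begin{align}
\frac{d}{ds}E(X)&=\langle G(X),\dot X\rangle,\label{dE}\\
\frac{d}{ds}G(X)&=H(X)[\dot X]+G(X)X^T\dot X-X\dot X^TG(X).\label{dGrad}
\end{align}
\end{lemma}
\begin{proof}
Write $\dot X=X\Omega+W$, where $\Omega=X^T\dot X$ is skew-symmetric and
$W=\Pi_X\dot X$. Since $E(Xe^{\tau\Omega})=E(X)$ and
$G(Xe^{\tau\Omega})=G(X)e^{\tau\Omega}$, the derivatives of $E$ and $G$ in the
direction $X\Omega$ are $0$ and $G(X)\Omega$. In the direction $W$ they are
$\langle\nabla E(X),W\rangle$ and, by the product rule,
\[
\Pi_X\nabla^2E(X)[W]-WX^T\nabla E(X)-XW^T\nabla E(X).
\]
The first two terms here make up $H(X)[\dot X]$. It remains to use
$W^T\nabla E(X)=\dot X^TG(X)$.
\end{proof}

The second lemma allows us to measure the error by the gradient.

\begin{lemma}\label{dist}
Let Assumptions \ref{a-lip} and \ref{a-hess} hold. For $[U]\in\B_1$,
\[
\nu_1\dG([U],[U^*])\le\|G(U)\|\le L_1\dF([U],[U^*]).
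\]
\end{lemma}
\begin{proof}
The upper bound holds because $G(U^*P)=0$ for all $P\in\mathcal O^N$.

For the lower bound, use the singular value decomposition to choose
representatives with $U^{*T}U=\cos\Theta$. The columns of $U-U^*\cos\Theta$ are
then orthogonal to $U^*$ and to each other, and have lengths $\sin\theta_i$.
Normalize the nonzero ones and call the resulting matrix $Q$. The curve
$\Gamma(s)=U^*\cos(s\Theta)+Q\sin(s\Theta)$, $0\le s\le1$, joins $U^*$ to $U$ in
$\M$. Its angles to $U^*$ are $s\theta_i$, so $[\Gamma(s)]\in\B_1$. Moreover,
$\Gamma^T\dot\Gamma=0$, $\|\dot\Gamma\|=\|\Theta\|$, and
$\ddot\Gamma=-\Gamma\Theta^2$ is orthogonal to $G(\Gamma)$. Hence \eqref{dGrad}
gives
\begin{equation}\label{convex}
\frac{d}{ds}\langle G(\Gamma),\dot\Gamma\rangle
=\langle H(\Gamma)[\dot\Gamma],\dot\Gamma\rangle\ge\nu_1\|\Theta\|^2 .
\end{equation}
As $G(U^*)=0$, we get
$\nu_1\|\Theta\|^2\le\langle G(U),\dot\Gamma(1)\rangle\le\|G(U)\|\|\Theta\|$.
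\end{proof}

\section{The Newton method}\label{sec-alg}
For $U\in\M$ and $D\in\T_U$, a retraction provides a differentiable curve
$t\mapsto\ortho(U,D,t)$ in $\M$ that starts at $U$ with velocity $D$. We state
the method of \cite{DZZ20} with stopping tolerance zero, since a positive
tolerance only truncates the sequence.

\begin{algo}[Newton method]\label{Newton}
Given $q\in(0,1)$, $\eta\in(0,\frac12)$ and $U_0\in\M$, repeat the following for
$n=0,1,\dots$ as long as $g_n:=G(U_n)\ne0$.
\begin{enumerate}
\item Choose $\sigma_n\in(0,1)$ and $D_n\in\T_{U_n}$ with
$\|g_n+H(U_n)[D_n]\|\le\sigma_n\|g_n\|$.
\item Set
$t_n^{\rm init}=-\langle g_n,D_n\rangle/\langle H(U_n)[D_n],D_n\rangle$.
\item Find the least integer $m_n\ge0$ for which $t_n=q^{m_n}t_n^{\rm init}$
satisfies
\begin{equation}\label{armijo}
E(\ortho(U_n,D_n,t_n))\le E(U_n)+\eta t_n\langle g_n,D_n\rangle .
\end{equation}
\item Set $U_{n+1}=\ortho(U_n,D_n,t_n)$.
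\end{enumerate}
\end{algo}

\subsection{Convergence}
Our only condition on the retraction is a local form of
\cite[Assumption 3.2]{DZZ20}, where it is required with $C_2=C_1$ and for all
$t\ge0$.

\begin{assume}\label{a-retr}
There are $C_1,C_2>0$ such that, for $U\in\M$, $D\in\T_U$ and $t\ge0$ with
$t\|D\|\le C_0/\nu_1$,
\[
\|\ortho(U,D,t)-U\|\le C_1t\|D\|,\qquad
\|\partial_t\ortho(U,D,t)-D\|\le C_2t\|D\|^2 .
\]
\end{assume}

From now on we fix $\bar\sigma$ and $\delta_2$ with
\begin{equation}\label{param}
0<\bar\sigma<\frac{\nu_1}{\nu_1+C},\qquad
0<\delta_2\le\frac{\delta_1}{1+C_1L_1/\nu_1},
\end{equation}
and put $\B_2=B([U^*],\delta_2)$. As in \cite{DZZ20}, we let
$\mathcal L=\{[U]:E(U)\le E_0\}$ be any level set such that
\begin{equation}\label{level}
\B_1\cap\mathcal L\subset\B_2 .
\end{equation}
For instance, $E_0=E(U^*)+\nu_1\delta_2^2/2$ will do, by \eqref{dE} and
\eqref{convex}.

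The following lemma describes one step of the method.

\begin{lemma}\label{step}
Let Assumptions \ref{a-lip}--\ref{a-smooth} and \ref{a-retr} hold. There is a
constant $K>0$ with the following property. Let $[U]\in\B_2$, $g=G(U)\ne0$ and
$H=H(U)$, and let $D\in\T_U$ satisfy $\|g+HD\|\le\sigma\|g\|$ with
$\sigma\le\bar\sigma$. Put
\[
t=-\frac{\langle g,D\rangle}{\langle HD,D\rangle},\qquad S=tD,\qquad
h=-\langle g,S\rangle .
\]
Then $t>0$ and
\begin{equation}\label{size}
h\ge\nu_1\|S\|^2,\qquad \nu_1\|S\|\le\|g\|\le K\|S\| .
\end{equation}
For $0\le s\le1$, the point $X(s)=\ortho(U,D,st)$ satisfies $[X(s)]\in\B_1$, and
\begin{align}
E(X(s))&\le E(U)-sh\Big(1-\frac s2-Ks\|S\|\Big),\label{energy}\\
\|G(X(1))\|&\le K(\sigma+\|g\|)\|g\| .\label{resid}
\end{align}
\end{lemma}
\begin{proof}
All constants in $O(\cdot)$ are independent of $U$, $D$, $\sigma$ and $s$. Put
$\kappa=C/\nu_1$, so that $(1+\kappa)\bar\sigma<1$.

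\emph{The trial step.} We have $D\ne0$ because $\sigma<1$. The definition of $t$
gives $h=\langle HS,S\rangle\ge\nu_1\|S\|^2$, and hence
$\nu_1\|S\|\le\|g\|\le C_0$. It also gives
$1-t=\langle g+HD,D\rangle/\langle HD,D\rangle$, and hence
$\|S-D\|\le\sigma\|g\|/\nu_1$. Therefore
\begin{equation}\label{tpos}
|t-1|\,\|HD\|=\|HS-HD\|\le\kappa\sigma\|g\|<(1-\sigma)\|g\|\le\|HD\| .
\end{equation}
This shows that $t>0$ and that
\begin{equation}\label{linres}
\|g+HS\|\le(1+\kappa)\sigma\|g\| .
\end{equation}
In particular $(1-(1+\kappa)\bar\sigma)\|g\|\le C\|S\|$, which completes
\eqref{size}.

\emph{The expansion.} By Assumption \ref{a-retr},
\begin{equation}\label{curve}
\|X(s)-U\|\le C_1\|S\|,\qquad \dot X(s)=S+O(s\|S\|^2).
\end{equation}
Lemma \ref{dist} and \eqref{param} give
$C_1\|S\|\le C_1L_1\delta_2/\nu_1\le\delta_1-\delta_2$, so $[X(s)]\in\B_1$. The
Lipschitz continuity of $H(\cdot)$ and $G$ now yields $H(X)=H+O(\|S\|)$ and
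$G(X)=g+O(\|S\|)=O(\|S\|)$. Also $\dot X=O(\|S\|)$, because $\|S\|$ is bounded.
Thus the right-hand side of \eqref{dGrad} is $HS+O(\|S\|^2)$, and
\begin{equation}\label{key}
G(X(s))=g+sHS+O(s\|S\|^2).
\end{equation}

\emph{The two consequences.} Taking $s=1$ and using \eqref{linres} and
\eqref{size}, we obtain \eqref{resid}. Inserting \eqref{curve} and \eqref{key}
into \eqref{dE}, we obtain
\[
\frac{d}{ds}E(X(s))=\langle g+sHS,S\rangle+O(s\|S\|^3)=-(1-s)h+O(sh\|S\|),
\]
which integrates to \eqref{energy}.
\end{proof}

We can now prove the convergence.

\begin{theorem}\label{thm-conv}
Let Assumptions \ref{a-lip}--\ref{a-smooth} and \ref{a-retr} hold. If
$[U_0]\in\B_2\cap\mathcal L$ and $\sigma_n\le\bar\sigma$ for all $n$, then
Algorithm \ref{Newton} is well defined and $[U_n]\in\B_2\cap\mathcal L$ for all
$n$. Either it stops with $[U_n]=[U^*]$, or
\[
\lim_{n\to\infty}\|\nabla_GE(U_n)\|=0\qquad\text{and}\qquad
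\lim_{n\to\infty}\dG([U_n],[U^*])=0 .
\]
\end{theorem}
\begin{proof}
Suppose $[U_n]\in\B_2\cap\mathcal L$. If $g_n=0$, then $[U_n]=[U^*]$ by
Lemma \ref{dist}. Otherwise an admissible $D_n$ exists, since $H(U_n)$ is
invertible on $\T_{U_n}$, and Lemma \ref{step} applies to any such $D_n$. Write
$S_n=t_n^{\rm init}D_n$. By \eqref{energy}, the step size $st_n^{\rm init}$ with
$0<s\le1$ passes the test \eqref{armijo} whenever
\begin{equation}\label{accept}
s\big(\tfrac12+K\|S_n\|\big)\le1-\eta .
\end{equation}
Since $\|S_n\|\le C_0/\nu_1$, this holds for all
$s\le s_*:=(1-\eta)/(1+KC_0/\nu_1)$. So the backtracking ends with
$q^{m_n}\ge qs_*$, and \eqref{armijo} and \eqref{size} give
\[
E(U_n)-E(U_{n+1})\ge\eta qs_*\nu_1\|S_n\|^2 .
\]
Thus $[U_{n+1}]\in\B_1\cap\mathcal L=\B_2\cap\mathcal L$, and the induction
continues. As $E$ is bounded on $\M$, summing over $n$ shows that $S_n\to0$. The
two limits follow from \eqref{size} and Lemma \ref{dist}.
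\end{proof}

\subsection{Convergence rate}
The rate requires no further estimate.

\begin{theorem}\label{thm-rate}
In the setting of Theorem \ref{thm-conv}, suppose that the algorithm does not
stop. Then $m_n=0$ for all large $n$. If in addition
$\sigma_n\le\gamma\|g_n\|$ for some constant $\gamma$, for example if
$\sigma_n=\min\{\bar\sigma,\|g_n\|\}$, then for all large $n$
\[
\dG([U_{n+1}],[U^*])\le\zeta\,\dG([U_n],[U^*])^2,\qquad
\zeta=\frac{K(1+\gamma)L_1^2}{\nu_1}.
\]
\end{theorem}
\begin{proof}
Since $S_n\to0$ and $\eta<\frac12$, condition \eqref{accept} holds with $s=1$ for
all large $n$. For these $n$ we have $m_n=0$, so Lemma \ref{dist} and
\eqref{resid} give
\[
\nu_1\dG([U_{n+1}],[U^*])\le\|g_{n+1}\|\le K(1+\gamma)\|g_n\|^2
\le K(1+\gamma)L_1^2\dG([U_n],[U^*])^2 .\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{sec-cln}
We have derived the convergence and the quadratic rate of
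Algorithm \ref{Newton} from the single expansion \eqref{key}.
Theorem \ref{thm-conv} contains Theorem 3.7 and Remark 3.8 of \cite{DZZ20}, and
Theorem \ref{thm-rate} contains Lemma 3.10 and Theorem 3.11 there. Every initial
point and every choice of parameters made in that analysis is admitted here, as
the following table shows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & \cite{DZZ20} & this paper\\ \hline
radius $\delta_2$ & $<\delta_1/(1+3C_1L_1/\nu_1)$ &
 $\le\delta_1/(1+C_1L_1/\nu_1)$\\
Armijo parameter $\eta$ & $<1/4$ & $<1/2$\\
$\sigma_n$ for convergence & $\le\nu_1/(\nu_1+2C)$ &
 $\le\bar\sigma<\nu_1/(\nu_1+C)$\\
$\sigma_n$ for the rate & $\le\min\{\eta\nu_1/(\eta\nu_1+2C),\|g_n\|\}$ &
 $\le\min\{\bar\sigma,\gamma\|g_n\|\}$\\
third order Assumption 3.9 & used for the rate & not used\\ \hline
\end{tabular}
\end{center}
The last assumption is unnecessary for a simple reason. In \eqref{dE}, the
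deviation $\dot X-S=O(\|S\|^2)$ is multiplied by the gradient. Along a Newton
step the gradient is itself $O(\|S\|)$, so the product is of third order for any
retraction.

\appendix
\section{Discussions on the assumptions}\label{app}
This appendix only relates our hypotheses to the variants in \cite{DZZ20}. It is
not used in the proofs above.

\emph{Smooth retractions.} Let $\ortho(U,D,t)=\mathcal R_U(tD)$, where
$\mathcal R$ is smooth, $\mathcal R_U(0)=U$ and
$\mathrm d\mathcal R_U(0)=\mathrm{Id}$. On the compact set of pairs $(U,Z)$ with
$Z\in\T_U$ and $\|Z\|\le C_0/\nu_1$, the first and second derivatives of
$\mathcal R_U$ at $Z$ are bounded. The mean value inequality then gives
Assumption \ref{a-retr}.

\emph{Smooth energies.} If $E$ is of class $C^3$, then $H(\cdot)$ is of class
$C^1$ near the compact set $\M$, and Assumption \ref{a-smooth} holds.

\emph{Twice differentiable energies.} The remark after
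\cite[Theorem 3.11]{DZZ20} assumes instead a Lipschitz condition under parallel
transport. We recall from \cite[Section 2.5]{EAS} that the geodesic from $[U]$
with velocity $D\in\T_U$ reaches $[RU]$ at time $1$, where
$R=\exp(DU^T-UD^T)$, and that parallel transport along it is $Z\mapsto RZ$. Given
$[U],[V]\in\B_1$, take a shortest such geodesic. Then $V=RUP$ for some
$P\in\mathcal O^N$, and $\|D\|=\dG([U],[V])\le\frac\pi2\|U-V\|$. Since
$\Pi_{RU}R=R\Pi_U$, the condition of \cite{DZZ20} says that, for a constant
$L_2$ and all $Z$,
\[
\|R^TH(RU)[RZ]-H(U)[Z]\|\le L_2\|D\|\|Z\| .
\]
The invariance of $E$ gives $H(V)[Z]=H(RU)[ZP^T]P$. Hence
\[
H(V)[Z]=R\,H(U)[R^TZP^T]\,P+O(\|U-V\|\|Z\|).
\]
Taking $U=U^*$ shows that $H(\cdot)$ is bounded over $\B_1$. Finally, both
$\|R-I\|\le\sqrt2\|D\|$ and $\|P-I\|=\|V-RU\|\le\|V-U\|+\|R-I\|$ are
$O(\|U-V\|)$. So $H(V)-H(U)=O(\|U-V\|)$, which is Assumption \ref{a-smooth}.

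\end{document}
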